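\documentclass[letterpaper,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\eproof}{\hfill$\Box$}
\newenvironment{algo}[1]
 {\par\medskip\hrule\smallskip\noindent\textbf{#1}\par\smallskip\hrule
  \begin{description}}
 {\end{description}\hrule\medskip}
\begin{document}

\title{Byzantine Multi-Agent Optimization -- A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{center}
Technical Report\\
\end{center}

\centerline{\bf Abstract}
\medskip

We consider $n$ agents, each holding a convex cost function of one real
variable, of which at most $f<n/3$ are Byzantine. Let $\calN$ be the set of
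non-faulty agents. Su and Vaidya proved that these agents can agree on a
minimizer of a convex combination of their own cost functions in which
$|\calN|-f$ weights are at least $\max\{\frac{1}{2(|\calN|-f)},\frac1n\}$.
They also proved that no algorithm can guarantee more nonzero weights.

\medskip
We give a short proof of this theorem, for the same algorithms. It rests on
one observation: the trimmed mean of $n$ numbers lies between their average
over $\calN$ and their average over some $|\calN|-f$ members of $\calN$.
Interpolating between the two averages gives each of those members weight at
least $\frac{1}{|\calN|}$, which implies both of the original bounds. One more
step raises the bound to $\frac{1}{|\calN|-f+1}$, whereas nothing above
$\frac{1}{|\calN|-f}$ is possible.

\section{System Model and Problem Formulation}\label{sec:model}

We work in the model of Su and Vaidya \cite{SV1}. The agents
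$\calV=\{1,\dots,n\}$ communicate in synchronous rounds over a complete
network. An unknown set $\calF$ of $\phi\le f$ agents is Byzantine, the agents
in $\calN=\calV-\calF$ are non-faulty, and $n>3f$. The input of agent $i$ is an
\emph{admissible} function $h_i:\reals\to\reals$, meaning a convex,
continuously differentiable function whose set of minimizers is non-empty and
compact. Throughout, we write
\[
k\triangleq|\calN|-f .
\]
Since $|\calN|\ge n-f$ and $n>3f$, we have
\begin{equation}\label{eq:k}
k\ge n-2f>f \qquad\text{and}\qquad |\calN|=k+f\le 2k-1 .
\end{equation}

A \emph{weight vector} is a family $\alpha=(\alpha_i)_{i\in\calN}$ of
non-negative numbers with sum $1$. It defines the convex function
$p_\alpha=\sum_{i\in\calN}\alpha_ih_i$, whose minimizers are the zeros of
$p_\alpha'$. Figure~\ref{fig:prob} lists the three problems posed in
\cite{SV1}. An algorithm solves a problem if it meets the requirement for every
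admissible input and every behavior of the faulty agents. The weights may depend
on the execution, and the agents need not know them.

\begin{figure}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\setlength{\tabcolsep}{10pt}
\begin{tabular}{|c|c|c|}\hline
{\bf Problem 1} & {\bf Problem 2} &
{\bf Problem 3 with parameters $\beta,\gamma$}\\
$\alpha_i=1/|\calN|$ for all $i\in\calN$ & $\alpha$ arbitrary &
$\alpha_i\ge\beta$ for at least $\gamma$ agents $i\in\calN$\\ \hline
\end{tabular}
\caption{In each problem, the non-faulty agents must agree on a minimizer $\tx$
of $p_\alpha$ for some weight vector $\alpha$ of the stated kind.}
\label{fig:prob}
\end{figure}

The main theorem of \cite{SV1} identifies $k$ as the best value of $\gamma$.
No larger value is achievable \cite[Theorem 2]{SV1}, and $\gamma=k$ is achieved
with $\beta=\frac1{2k}$ \cite[Theorems 3, 6, 10]{SV1} and also with
$\beta=\frac1n$ \cite[Theorems 4, 7]{SV1}.\footnote{Problem 3 is displayed in
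\cite{SV1} with $\alpha_i>\beta$. The proofs there establish
$\alpha_i\ge\beta$, which is also the definition used in \cite{SV4}. For
$\beta=\frac1{2k}$, our bounds give the strict inequality as well. For
$\beta=\frac1n$, the strict version is impossible already when $f=0$.}
Keeping the algorithm numbers of \cite{SV1}, we establish the following.
\begin{itemize}
\item (Theorems \ref{thm:imp1} and \ref{thm:imp2}) No algorithm solves Problem 1
with $f>0$, or Problem 3 with $\gamma>k$.
\item (Theorems \ref{thm:alg2} and \ref{thm:alg1}) Algorithms 2 and 1 achieve
$\gamma=k$ with $\beta=\frac1{|\calN|}$. This value is at least $\frac1n$, and
it exceeds $\frac1{2k}$ by (\ref{eq:k}).
\item (Theorem \ref{thm:iter}) The iterative Algorithms 4 and 5 achieve
$\gamma=k$ with $\beta=\frac1{|\calN|}$ and $\beta=\frac1{2k-1}$, respectively.
For Algorithm 4, the guarantee in \cite[Theorem 9]{SV1} is $\gamma=n-2f$ with
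$\beta=\frac1{2(n-f)}$.
\end{itemize}

The only outside result we use is the communication primitive on which these
algorithms are built, \emph{Byzantine broadcast} \cite{LSP}. When $n>3f$, it
lets any agent send a value so that all non-faulty agents receive the same
value, which is the sender's value if the sender is non-faulty.

Section~\ref{sec:related} compares our argument with earlier ones, and
Section~\ref{sec:imp} states the impossibility results.
Section~\ref{sec:alg2} contains the whole proof that Problem 3 is solvable with
the claimed parameters. Sections~\ref{sec:alg1} and~\ref{sec:iter} carry it over
to the other algorithms. Section~\ref{sec:ext} sharpens $\beta$, and
Section~\ref{sec:sum} is a summary.

\section{Related Work}\label{sec:related}

The problems, the algorithms and the impossibility argument in this report are
due to Su and Vaidya \cite{SV1}. Our contribution is the analysis of the
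algorithms. Discarding the $f$ largest and $f$ smallest values is an older
device, used for approximate agreement by Dolev et al.\ \cite{DLPSW}.

The analysis in \cite{SV1} proceeds by substitution, in the manner of Vaidya's
matrix representation of Byzantine consensus \cite{V}. It counts the faulty
gradients that survive trimming, selects two sets of discarded non-faulty
gradients according to that count, and shows in three cases that these sets can
replace the faulty survivors. This gives $\frac1{2k}$. A second interpolation
and two more cases give $\frac1n$, and one of these cases passes through the
constant $\frac1{|\calN|}$. We make no substitution, and never ask which faulty
values survive. Instead we compare the trimmed mean as a whole with two nested
non-faulty averages.

Su and Vaidya developed the subject further in \cite{SV3,SV4,SVpodc,SVtac}. In
particular, \cite{SV3} attains $\beta=\frac1{2k}$ with one message per agent in
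each iteration, and \cite{SV4} treats directed networks. We do not reprove those
results. Our comparison of proofs is with \cite{SV1}; we have not compared
against the full texts of \cite{SVpodc,SVtac}.

Both ingredients of our argument have precedents. Comparing ranks among all
values with ranks among the non-faulty values is standard in robust aggregation,
where it serves to bound the error of the trimmed mean; see Allouah et al.\
\cite{AFGGPS} and Sharma et al.\ \cite[Section 4.2]{SPK}. Mixing a weight vector
with the uniform one appears in \cite[Lemma 4]{SV1}, in the proof that the
acceptable outputs form a convex set. We use it for that purpose too, in
Section~\ref{sec:iter}. We do not know of an earlier proof that combines the two
ingredients to produce the weights.

\section{Impossibility Results}\label{sec:imp}

The following two results are Theorems 1 and 2 of \cite{SV1}.

\begin{theorem}\label{thm:imp1}
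If $f>0$, then no algorithm solves Problem 1.
\end{theorem}

\begin{theorem}\label{thm:imp2}
For every $\phi\le f$, every algorithm for Problem 2 has an execution with
$\phi$ faulty agents whose output minimizes no $p_\alpha$ with more than $k$
nonzero weights. Hence $\gamma>k$ cannot be achieved in Problem 3 for any
$\beta>0$.
\end{theorem}

One example, given in Appendix~\ref{app:imp}, proves both. We now turn to the
matching algorithms.

\section{Algorithms}\label{sec:alg}

Given real numbers $y_1,\dots,y_n$, let $y_{(1)}\le\dots\le y_{(n)}$ be the same
numbers in sorted order. Their \emph{trimmed mean}, and their average over a
non-empty set $S\subseteq\calV$, are
\[
\mu(y)\triangleq\frac1{n-2f}\sum_{r=f+1}^{n-f}y_{(r)},
\qquad\qquad
\avg(S)\triangleq\frac1{|S|}\sum_{i\in S}y_i .
\]
Call a weight vector \emph{$\beta$-valid} if at least $k$ of its entries are at
least $\beta$. We begin with Algorithm 2, whose decision rule is the simplest.

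\subsection{Algorithm 2}\label{sec:alg2}

\begin{algo}{Algorithm 2 of \cite{SV1}, for agent $j$}
\item[Step 1:] Send $h_j$ by Byzantine broadcast. Let $h_1,\dots,h_n$ denote the
functions received, with a fixed admissible function in place of any that is
missing or inadmissible.
\item[Step 2:] Let $T(x)=\mu\big(h_1'(x),\dots,h_n'(x)\big)$. Output a zero
$\tx$ of $T$, selected by a common deterministic rule. If there is none, output
$\bot$.
\end{algo}

The weights come from the following proposition.

\begin{proposition}\label{prop:mean}
For every $y\in\reals^n$, there is a $\frac1{|\calN|}$-valid $\alpha$ with
$\mu(y)=\sum_{i\in\calN}\alpha_iy_i$.
\end{proposition}

\begin{proof}
Replacing $y$ by $-y$ if necessary, assume that $\mu(y)\le\avg(\calN)$. Number
the agents so that $y_1\le\dots\le y_n$, and let $K$ be $\calN$ with its $f$
largest indices deleted. Then $K\subseteq\{1,\dots,n-f\}$ and $|K|=k\ge n-2f$.

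The average over $K$ is at most the average of the $n-2f$ largest values indexed
by $K$. That in turn is at most the average of the $n-2f$ largest among
$y_1,\dots,y_{n-f}$, which is $\mu(y)$. Thus
\begin{equation}\label{eq:key}
\avg(K)\;\le\;\mu(y)\;\le\;\avg(\calN),
\end{equation}
so $\mu(y)=\zeta\avg(K)+(1-\zeta)\avg(\calN)$ for some $\zeta\in[0,1]$. This is
a convex combination of the values $y_i$ with $i\in\calN$, in which each
$i\in K$ has weight
$\frac{\zeta}{k}+\frac{1-\zeta}{|\calN|}\ge\frac1{|\calN|}$.
\eproof
\end{proof}

\begin{lemma}\label{lem:zero}
The function $T$ has a zero.
\end{lemma}

\begin{proof}
The $r$-th smallest gradient at $x$ equals $\min_{|S|=r}\max_{i\in S}h_i'(x)$,
so $T$ is continuous. Each $h_i'$ is negative to the left of the bounded set of
minimizers of $h_i$, and positive to its right. Hence $T$ is negative far to the
left and positive far to the right, and the intermediate value theorem applies.
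\eproof
\end{proof}

\begin{theorem}\label{thm:alg2}
Algorithm 2 solves Problem 3 with $\beta=\frac1{|\calN|}$ and
$\gamma=|\calN|-f$.
\end{theorem}

\begin{proof}
After Step 1, the non-faulty agents hold the same list of functions, and it
contains the true $h_i$ for each $i\in\calN$. By Lemma~\ref{lem:zero}, they all
output the same zero $\tx$ of $T$. Proposition~\ref{prop:mean}, applied to
$y_i=h_i'(\tx)$, gives a $\frac1{|\calN|}$-valid $\alpha$ with
$p_\alpha'(\tx)=T(\tx)=0$. So $\tx$ minimizes $p_\alpha$.
\eproof
\end{proof}

\subsection{Algorithm 1}\label{sec:alg1}

Algorithm 1 trims the positive and the negative gradients separately.

\begin{algo}{Algorithm 1 of \cite{SV1}, for agent $j$}
\item[Step 1:] As in Algorithm 2.
\item[Step 2:] From $h_1'(x),\dots,h_n'(x)$, discard the $f$ largest positive
values and the $f$ smallest negative values. If fewer than $f$ values have a
given sign, discard all of those. Let $H(x)$ be the sum of the rest. Output a
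zero of $H$, selected by a common deterministic rule, or $\bot$ if there is
none.
\end{algo}

\begin{theorem}\label{thm:alg1}
Algorithm 1 solves Problem 3 with $\beta=\frac1{|\calN|}$ and
$\gamma=|\calN|-f$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:alg2}, it suffices to check that $H$ and $T$ have the same
zeros. Put $y_i=h_i'(x)$. If $y_{(f+1)}>0$, then both rules keep some positive
value and no negative one, so $H(x)$ and $T(x)$ are both positive.
Symmetrically, both are negative if $y_{(n-f)}<0$. Otherwise
$y_{(f+1)}\le0\le y_{(n-f)}$. The two rules then discard the same values apart
from zeros, so $H(x)=(n-2f)T(x)$.
\eproof
\end{proof}

\subsection{Algorithms 4 and 5: Iterative Algorithms}\label{sec:iter}

These algorithms exchange gradients rather than whole functions. As in
\cite{SV1}, we assume here that $|h_i'|\le L$ for all $i\in\calN$, and solving
Problem 3 means that the distance from the common estimate to the set of
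acceptable outputs tends to $0$. The stepsizes satisfy $\lambda[t]>0$,
$\lambda[t]\to0$ and $\sum_t\lambda[t]=\infty$. Algorithm 5 uses the
\emph{trimmed midpoint}
$\nu(y)\triangleq\frac12\big(y_{(f+1)}+y_{(n-f)}\big)$.

\begin{algo}{Algorithms 4 and 5 of \cite{SV1}, for agent $j$}
\item[Initialization:] Agree on $x[0]$. (Any common value will do.) Then repeat
Steps 1--3 for $t=0,1,\dots$
\item[Step 1:] Send $h_j'(x[t])$ by Byzantine broadcast. Let $y_1,\dots,y_n$ be
the values received, with $0$ in place of any missing value.
\item[Step 2:] Set $g[t]=\mu(y)$ in Algorithm 4, and $g[t]=\nu(y)$ in
Algorithm 5.
\item[Step 3:] Set $x[t+1]=x[t]-\lambda[t]\,g[t]$.
\end{algo}

For the midpoint, only the left side of (\ref{eq:key}) has to change.

\begin{proposition}\label{prop:mid}
For every $y\in\reals^n$, there is a $\frac1{2k-1}$-valid $\alpha$ with
$\nu(y)=\sum_{i\in\calN}\alpha_iy_i$.
\end{proposition}

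\begin{proof}
If $k=1$, then $n=1$ by (\ref{eq:k}) and the claim is trivial, so let $k\ge2$.
As before, assume that $\nu(y)\le\avg(\calN)$ and $y_1\le\dots\le y_n$, and let
$K\subseteq\{1,\dots,n-f\}$ consist of the $k$ smallest indices in $\calN$. The
least of them, $m$, is at most $f+1$. Therefore
\begin{equation}\label{eq:mid}
\tfrac12\,y_m+\tfrac12\avg(K-\{m\})\;\le\;\nu(y)\;\le\;\avg(\calN).
\end{equation}
Each $i\in K$ has weight at least $\frac1{2k-2}$ on the left and
$\frac1{|\calN|}$ on the right. By (\ref{eq:k}), it has weight at least
$\frac1{2k-1}$ in every convex combination of the two sides, and $\nu(y)$ is one
such combination.
\eproof
\end{proof}

\begin{theorem}\label{thm:iter}
Let $\beta=\frac1{|\calN|}$ for Algorithm 4 and $\beta=\frac1{2k-1}$ for
Algorithm 5. Let $Y$ be the set of points that minimize $p_\alpha$ for some
$\beta$-valid $\alpha$. Then all non-faulty agents compute the same sequence
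$x[t]$, and its distance to $Y$ tends to $0$.
\end{theorem}

\begin{proof}
Agreement follows from Byzantine broadcast, by induction on $t$.

The set $\calA$ of $\beta$-valid vectors is compact. It is also connected:
since $\beta\le\frac1{|\calN|}$, it contains the segment from each of its points
to the uniform vector. So $\{p_\alpha'(x):\alpha\in\calA\}$ is a closed interval
$[\ell(x),u(x)]$, and $\ell$ and $u$ are non-decreasing because every
$p_\alpha'$ is. Hence $Y=\{x:\ell(x)\le0\le u(x)\}$ is an interval. It is
non-empty and bounded, because each $p_\alpha'$ is continuous, negative to the
left of all minimizers of the non-faulty functions, and positive to their right.
Propositions~\ref{prop:mean} and~\ref{prop:mid} give
$\ell(x[t])\le g[t]\le u(x[t])$, and in particular $|g[t]|\le L$.

Let $b=\sup Y$ and $\epsilon>0$. Since $u(b+\epsilon)\ge0$ and
$b+\epsilon\notin Y$, the number $\delta=\ell(b+\epsilon)$ is positive, and
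\begin{equation}\label{eq:drift}
x[t]\ge b+\epsilon\quad\Longrightarrow\quad x[t+1]\le x[t]-\delta\lambda[t].
\end{equation}
As $\sum_t\lambda[t]=\infty$, it follows that $x[t]<b+\epsilon$ infinitely
often. For all large $t$, a step has length at most $L\lambda[t]\le\epsilon$,
and then, by (\ref{eq:drift}), $x[t]\le b+2\epsilon$ implies
$x[t+1]\le b+2\epsilon$. Since $\epsilon$ was arbitrary,
$\limsup_t x[t]\le\sup Y$. Symmetrically $\liminf_t x[t]\ge\inf Y$, and the
claim follows because $Y$ is an interval.
\eproof
\end{proof}

\begin{remark}
Two treatments of a silent agent are offered in \cite{SV1}: a default value, as
above, or removing the agent and restarting with $n-1$ and $f-1$. The proof
covers the second as well. After the last of $r\le f$ removals,
Proposition~\ref{prop:mean} applies with $n-r$ and $f-r$. Inequality
(\ref{eq:mid}) holds with the original $k$, because $y_m$ is still at most the
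least value kept, and the values in $K$ are still at most the greatest value
kept.
\end{remark}

\section{Extensions}\label{sec:ext}

Weights sum to $1$, so $\gamma=k$ forces $\beta\le\frac1k$. We come within a
factor $1+\frac1k$ of this limit by interpolating between two sets that differ
in a single agent.

\begin{theorem}\label{thm:sharp}
Algorithms 1 and 2 solve Problem 3 with $\beta=\frac1{|\calN|-f+1}$ and
$\gamma=|\calN|-f$.
\end{theorem}

\begin{proof}
It suffices to prove Proposition~\ref{prop:mean} with $\frac1{k+1}$ in place of
$\frac1{|\calN|}$, and we may assume that $f>0$. Number the agents so that
$y_1\le\dots\le y_n$. Let $K^-$ and $K^+$ consist of the $k$ smallest and the
$k$ largest indices in $\calN$. The proof of the left inequality in
(\ref{eq:key}) did not use the right one, so by symmetry
$\avg(K^-)\le\mu(y)\le\avg(K^+)$.

Pass from $K^-$ to $K^+$ by alternately inserting a member of $K^+-K^-$ and
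deleting a member of $K^--K^+$. Then $\mu(y)$ lies between the averages over two
consecutive sets in this sequence. These sets have the form $S$ and
$S\cup\{j\}$ with $|S|=k$, and both averages give each member of $S$ weight at
least $\frac1{k+1}$.
\eproof
\end{proof}

\section{Summary}\label{sec:sum}

Su and Vaidya's theorem that $|\calN|-f$ large weights are achievable follows
from inequality (\ref{eq:key}) and the intermediate value theorem. One
interpolation yields a bound that subsumes both of theirs, and the same method
handles their Algorithms 4 and 5. For $\gamma=|\calN|-f$, the best threshold
$\beta$ lies between $\frac1{|\calN|-f+1}$ and $\frac1{|\calN|-f}$. We have not
determined its exact value.

\appendix
\bigskip
\centerline{\large\bf Appendix}

\section{Proof of Theorems \ref{thm:imp1} and \ref{thm:imp2}}\label{app:imp}

This is a condensed form of the argument in \cite[Appendix C]{SV1}.

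\begin{proof}
Fix an algorithm for Problem 2. Let $P$ be the first $f$ agents and $Q$ the last
$\phi$ agents. Give the agents in $P$ the function $(x+1)^2$, those in $Q$ the
function $(x-1)^2$, and all others $x^2$. Let every agent follow the algorithm,
and let $\tx$ be the output of agent $f+1$, which lies in neither set. Faulty
agents may behave correctly, so this one run is a legal execution both with
$\calF=P$ and with $\calF=Q$.

With $\calF=P$, every non-faulty gradient is negative on $(-\infty,0)$, and so
$\tx\ge0$. Now take $\calF=Q$. Every non-faulty gradient is non-negative at
$\tx$, and those of the agents in $P$ are positive. Hence $p_\alpha'(\tx)=0$
forces $\alpha_i=0$ for all $i\in P$, which leaves at most $|\calN|-f$ nonzero
weights. This proves Theorem~\ref{thm:imp2}. Theorem~\ref{thm:imp1} follows,
since Problem 1 asks for $|\calN|$ nonzero weights.
\eproof
\end{proof}

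\end{document}
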